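# Sparse Estimation with Structured Dictionaries up to a Sharp Correlation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Wipf showed that a Type II Bayesian penalty recovers a matrix with $k<n$ nonzero rows from any full-spark $n\times m$ dictionary, without spurious local minima, if the correlations between rows are below an unspecified, instance-dependent constant. We modify the penalty so that it has exactly one stationary point for all data. This point recovers the generating matrix, for every full-spark dictionary, whenever the squared correlations of each nonzero row with the others sum to less than $(n-k)/(m-n)$. No randomness is assumed, the row norms are arbitrary, and the rows may be linearly dependent. For $m\le 2k$, no estimator whatsoever admits a larger threshold. When $k$, $n-k$ and $m-n$ are comparable, the guarantee allows pairwise correlations of order $k^{-1/2}$, whereas we prove that the original penalty can have spurious minima at order $k^{-1}$. The estimator is computed by a global contraction and is stable under perturbations of the signal subspace.

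## 1 Introduction

Consider the noiseless model

$$Y=\Phi X_0, \tag{1}$$

in which $\Phi\in\mathbb R^{n\times m}$ is a known dictionary with columns $\phi_i$ and $X_0\in\mathbb R^{m\times t}$ is unknown. The nonzero rows $x_i$ of $X_0$ are indexed by a set $\mathcal S$ of size $k$, where $1\le k<n<m$. We call $\Phi$ *full spark* if every $n$ of its columns are independent. This permits columns that are arbitrarily close to parallel.

With so little assumed about $\Phi$, recovery has to draw on properties of $X_0$. Define

$$R_{ij}\triangleq\frac{x_i^Tx_j}{\|x_i\|_2\|x_j\|_2},\qquad \rho(X_0)\triangleq\max_{i\ne j}|R_{ij}|,\qquad \mu(X_0)\triangleq\max_{i}\sum_{j\ne i}R_{ij}^2, \tag{2}$$

with indices in $\mathcal S$. The central recovery result of Wipf [16, Lemma 2] states that, for full-spark $\Phi$ and sufficiently small row correlations, $X_0$ is the only minimum of the limiting Type II problem. The permitted correlation is chosen after $\Phi$ and $X_0$ are fixed, and no value is given.

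Our main result, Theorem 1, replaces this hypothesis by

$$\mu(X_0)<\frac{n-k}{m-n}. \tag{3}$$

For $k\ge2$, condition (3) holds in particular if

$$\rho(X_0)<\sqrt{\frac{n-k}{(k-1)(m-n)}}. \tag{4}$$

To reach (3) we change the penalty, and we prove that a change is necessary. Section 2 defines the new penalty, and Section 3 reviews existing guarantees. Section 4 contains the recovery results and their converses. Section 5 evaluates them on examples.

## 2 Estimation via a Modified Type II Penalty

The estimator of [16] minimizes, subject to $\Phi X=Y$ and in the limit $\alpha\to0$, the penalty

$$g^{(II)}(X)=\min_{\Gamma\succeq0}\ \mathrm{Tr}[X^T\Gamma^{-1}X]+t\log|\alpha I+\Phi\Gamma\Phi^T|,\qquad \Gamma=\mathrm{diag}(\gamma). \tag{5}$$

We assume throughout that $\Phi$ has rank $n$ and that $\Phi_{\mathcal S}$ has independent columns. Then $Y$ and $X_0$ share a row space, of dimension $r\le k$. Expressing both in an orthonormal basis of this space preserves all row inner products. For the new estimator we may therefore take $t=r$, so that every feasible $X$ has full column rank. For $\tau>0$, define

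$$g_\tau(X)\triangleq\min_{\gamma>0,\ B\succ0}\ \mathrm{Tr}[B^{-1}X^T\Gamma^{-1}X]+\log|B|+\log|\Phi\Gamma\Phi^T|+\frac\tau2\sum_i(\log\gamma_i)^2, \tag{6}$$

and solve

$$\min_X\ g_\tau(X)\qquad\text{s.t. }\Phi X=Y. \tag{7}$$

Penalty (6) differs from (5) in three ways. It learns an $r\times r$ column covariance $B$, an idea used by Zhang and Rao [21] and suggested in a related form in [16, Section 4.2]. It lowers the weight of the dictionary term from $t$ to $1$. Finally, it adds a Gaussian hyperprior on $\log\gamma$, which flattens as $\tau\to0$. The sparsity level $k$ is not an input.

Let $Q$ be an orthonormal basis of $\mathrm{range}(Y)^\perp$, and put $\Psi=Q^T\Phi$ and $u=\log\gamma$. We will see that (7) reduces to minimizing

$$\mathcal L_\tau(u)\triangleq\log|\Psi\Gamma\Psi^T|+\frac\tau2\|u\|_2^2. \tag{8}$$

This can be done with the update

$$u\leftarrow\frac{u-\ell(u)}{1+\tau},\qquad \ell_i(u)\triangleq\gamma_i\psi_i^T(\Psi\Gamma\Psi^T)^{-1}\psi_i. \tag{9}$$

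## 3 Structured Dictionaries and Correlated Rows

If the nonzero rows are independent, MUSIC recovers $X_0$ for every full-spark dictionary [2, 4], as does the Metzner–Kapturowski decoder in coding theory [13]. The difficulty lies in the case $r<k$. Subspace-augmented methods [10, 11] then need $k-r$ support indices from another procedure, whose guarantees rest on restricted isometry or random dictionaries.

On the Type II side, Khanna and Murthy [9] analyze global optimizers for Gaussian sources. Wipf [17] excludes bad minima of a related energy when the row norms are widely separated, and Wipf, Yun and Ling [18] adapt Bayesian algorithms to acquire the strengths of MUSIC. The closest construction to ours is that of Ye, Kim and Bresler [19]. They replace the Type II log-determinant by a Schatten quasi-norm of $\Psi\Gamma^{1/2}$, identify the limiting global minimizer, and prove convergence to a local one.

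The columns $\Psi_{\mathcal S}$ span only $k-r$ dimensions [10, 19], so finding them is a problem of robust subspace recovery. Hardt and Moitra [7] solve that problem under a general position hypothesis when the fraction of inliers exceeds the relative dimension of their span. Tyler's estimator reaches the same threshold [20], and Lerman and Zhang [12] treat the boundary case under a weaker stability hypothesis.

We owe several ideas to this literature. The first term of (8) is Barthe's convex function [1], also used in [7]. The densities in Section 4.3 come from matroid theory [3, 6], and their relation to $\mu$ is a form of the Welch bound [15]. For generic coefficients, our recovery condition reduces to the Hardt–Moitra count applied to $\Psi$. Condition (3), however, does not put $\Psi$ in general position, and it allows the dictionary to be chosen adversarially for the given $X_0$. Our contributions are this deterministic guarantee, its sharpness, and its attainment by a Type II penalty with no spurious stationary points.

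## 4 Analysis

We first describe the minima of (7), then prove recovery, and finally ask how far the hypotheses could be relaxed. Proofs are in the Appendix.

### 4.1 Absence of Spurious Minima

**Lemma 1.** Let $\Phi$ have rank $n$, let $Y\in\mathbb R^{n\times r}$ have rank $r<n$, and let $\tau>0$. Then $\mathcal L_\tau$ is strongly convex, with minimizer $u_\tau$. Problem (7) is smooth and has exactly one stationary point, namely its global minimizer

$$X_\tau=\Gamma\Phi^T(\Phi\Gamma\Phi^T)^{-1}Y,\qquad\Gamma=\mathrm{diag}(e^{u_\tau}).$$

Update (9) is a contraction in the $\ell_\infty$ norm, with factor $1/(1+\tau)$ and fixed point $u_\tau$.

This holds whatever the sparsity or the correlations. It remains to determine when $X_\tau$ is the right answer.

### 4.2 Invariance to the Dictionary: The Full-Spark Case

We measure how well the weights identify the support by

$$G(u)\triangleq\min_{i\in\mathcal S}u_i-\max_{j\notin\mathcal S}u_j.$$

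Let $\kappa$ be the ratio of the largest to the smallest nonzero row norm of $X_0$. Let $\sigma$ be the least singular value among the $n\times n$ submatrices of $\Phi$, divided by $\max_i\|\phi_i\|_2$. Set

$$\Delta\triangleq\frac1{1+\mu(X_0)}-\frac{m-n}{m-k},\qquad \Omega\triangleq\log\frac{m\kappa^2}{\sigma^4}.$$

Condition (3) is equivalent to $\Delta>0$.

**Theorem 1.** Let $\Phi$ be any full-spark dictionary and let $X_0$ satisfy (3). For every $\tau>0$,

$$G(u_\tau)\ge\Delta/\tau-\Omega, \tag{10}$$

$$\|X_\tau-X_0\|_{\mathcal F}\le\left(1+\|\Phi_{\mathcal S}^\dagger\Phi_{\mathcal S^c}\|_2\right)e^{-G(u_\tau)/2}\,\|X_0\|_{\mathcal F}. \tag{11}$$

Thus the only stationary point of (7) converges to $X_0$ as $\tau\to0$. For each $\tau<\Delta/\Omega$, the $k$ largest entries of $u_\tau$ are exactly those in $\mathcal S$.

Exact recovery therefore needs no limit. Sort the columns by decreasing weight and take the shortest initial segment whose span contains $\mathrm{range}(Y)$. This segment is $\mathcal S$, and a linear solve gives $X_0$.

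Coherence and unequal row norms affect only how small $\tau$ must be, and they do so logarithmically. We can also stop after finitely many updates and use an inexact signal subspace.

**Corollary 1.** In the setting of Theorem 1, let $\tau\le\Delta/(2\Omega)$ and let $\hat Y\in\mathbb R^{n\times r}$ have rank $r$. Suppose that the orthogonal projectors onto the ranges of $\Phi^\dagger Y$ and $\Phi^\dagger\hat Y$ differ in spectral norm by

$$\eta\le(\Delta/10)\,e^{-1/(2\tau)}.$$

Run (9) from $u=0$ with $\hat Y$ in place of $Y$. After any $N\ge\log(10/\Delta)/\log(1+\tau)$ steps, the $k$ largest entries of $u$ are those in $\mathcal S$.

With $\tau=\Delta/(2\Omega)$ and a fixed margin $\Delta$, this takes $O(\log(m\kappa/\sigma))$ steps, each costing $O(mn^2)$ operations.

### 4.3 Invariance to the Dictionary: The General Case

The limiting separation can be computed exactly, even without full spark. For a finite family of vectors $V$, define its density

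$$b(V)\triangleq\min_{A\neq\emptyset}\frac{\mathrm{rank}(V_A)}{|A|}.$$

Let $b_X$ be the density of the nonzero rows of $X_0$. For $j\notin\mathcal S$, let $c_j$ be the projection of $\phi_j$ onto $\mathrm{range}(\Phi_{\mathcal S})^\perp$. Let $b_\Phi$ be the density of the family $C=(c_j)$.

**Lemma 2.** If $\Phi$ has rank $n$ and $\Phi_{\mathcal S}$ has independent columns, then

$$\lim_{\tau\to0}\ \tau\max\{G(u_\tau),0\}=\max\{b_X+b_\Phi-1,\,0\}. \tag{12}$$

Moreover, $X_\tau\to X_0$ whenever $b_X+b_\Phi>1$.

Every full-spark dictionary has $b_\Phi=(n-k)/(m-k)$. The limit (12) is therefore the same for all of them, and the recovery condition becomes

$$b_X>\frac{m-n}{m-k}. \tag{13}$$

Independent rows have $b_X=1$, so they are recovered however strongly they are correlated. Rows in general position have $b_X=r/k$. In that case (13) reads $k/m>(k-r)/(n-r)$, which is the count from [7].

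### 4.4 Limits for Other Estimators

For the original penalty, a single linear dependence among the rows can create a spurious minimum.

**Lemma 3.** Suppose that some set of at most $m-n$ nonzero rows of $X_0$ is linearly dependent. Then there is a full-spark $\Phi$ such that, for every $\alpha\ge0$, the problem of minimizing $g^{(II)}(X)$ subject to $\Phi X=\Phi X_0$ has a local minimizer with $n$ nonzero rows.

For example, let $h=\min\{k,m-n\}\ge2$. Take $h$ rows forming a regular simplex centered at the origin, and make each remaining row orthogonal to all others. Lemma 3 then applies at

$$\rho(X_0)=\mu(X_0)=\frac1{h-1}. \tag{14}$$

No refinement of the analysis of (5) can give a guarantee for all full-spark dictionaries at this level. When $k$, $n-k$ and $m-n$ are comparable, (3) exceeds it by a factor of order $k$, and (4) by a factor of order $\sqrt k$.

The next result concerns all estimators, regardless of cost.

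**Lemma 4.** Let $2k>n$ and put

$$\mu_0\triangleq\frac{n-k}{\min\{m,2k\}-n}.$$

If $\Phi$ is full spark and $\mu(X_0)<\mu_0$, then $X_0$ is the only solution of (1) with at most $k$ nonzero rows. Conversely, for every $\epsilon>0$ there are a full-spark $\Phi$ and matrices $X_0,X_1$, with different supports of size $k$, such that $\Phi X_0=\Phi X_1$ and $\mu(X_0),\mu(X_1)<\mu_0+\epsilon$.

Hence **the threshold (3) is optimal for all $k<n<m\le2k$**. When $m=2k$, the pairwise threshold (4) is also optimal whenever $k$ vectors in $\mathbb R^{m-n}$ can form an equiangular tight frame. This includes $n=3k/2$ with $k-1$ a prime power congruent to $1$ modulo $4$ [14].

For $m>2k$ we do not prove optimality among all efficient estimators. We do show that methods which only test linear dependence, such as the noiseless sampling algorithm of [7], cannot go much further.

**Lemma 5.** Let $r\ge1$ satisfy $\epsilon\triangleq\frac{m-n}{m-k}-\frac rk>0$. There is a distribution on full-spark instances with $\mu(X_0)=k/r-1$ such that any algorithm whose only access to the data consists of $N$ adaptive queries $T\mapsto\mathrm{rank}[Y,\Phi_T]$ finds $\mathcal S$ with probability at most

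$$N\exp\left(-2k\epsilon^2(1-k/m)^2\right)+\binom mk^{-1}.$$

Here $\epsilon>0$ holds precisely when $k/r-1$ exceeds the right side of (3).

## 5 Worked Examples

The table evaluates the formulas above; it does not report simulations. The last column gives the number of columns that suffices, by (13), for rows in general position. The MUSIC guarantee requires $t\ge k$.

| $n\times m$ | $k$ | Original penalty can fail at $\rho$, by (14) | New threshold for $\rho$ | New threshold for $\mu$ | Sufficient $t$ |
|---|---|---|---|---|---|
| $50\times100$ | 25 | 0.042 | 0.144 | 1/2 | 17 |
| $500\times1000$ | 250 | 0.004 | 0.045 | 1/2 | 167 |
| $750\times1000$ | 500 | 0.004 | 0.045 | 1 (optimal) | 251 |
| $900\times1000$ | 100 | 0.010 | 0.284 | 8 | 12 |

## 6 Conclusion

A Type II penalty with a learned column covariance, a reduced determinant weight and a weak hyperprior has a single stationary point. It recovers row-sparse matrices under an explicit correlation bound that is the same for every full-spark dictionary and cannot be increased when $m\le2k$. The best threshold for efficient estimators when $m>2k$ is not determined here. Our results also leave unchanged the separate assertion in [16, Lemma 2] about recovering the norms of $k\ge n$ exactly orthogonal rows.

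## Appendix

***Preliminaries***: Let $V$ have columns $v_i$, and let $\gamma>0$. Write $P$ for the orthogonal projector onto $\Gamma^{1/2}\mathrm{range}(V^T)$, and set $\ell_i(V,\gamma)=P_{ii}$. Thus $\ell(u)=\ell(\Psi,e^u)$. We use four facts.

**(a)** The $i$-th diagonal entry of a projector is the supremum of $y_i^2/\|y\|^2$ over its range. The range of $I-P$ is $\Gamma^{-1/2}\ker V$. With $0/0=0$, it follows that

$$\ell_i(V,\gamma)=\sup_z\frac{\gamma_i(z^Tv_i)^2}{\sum_j\gamma_j(z^Tv_j)^2},\qquad 1-\ell_i(V,\gamma)=\sup_{w\in\ker V}\frac{w_i^2/\gamma_i}{\sum_jw_j^2/\gamma_j}. \tag{15}$$

**(b)** Deleting redundant rows of $V$ leaves $P$ unchanged, so suppose that $V$ has full row rank. As a function of $u=\log\gamma$, $\log|V\Gamma V^T|$ has gradient $\ell(V,e^u)$ and Hessian $H_{ij}=\delta_{ij}P_{ii}-P_{ij}^2$. Since $\sum_jP_{ij}^2=P_{ii}$, the matrix $H$ is a weighted graph Laplacian. The function is therefore convex.

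Also, $I-H$ is nonnegative with unit row sums, so $u\mapsto u-\ell(V,e^u)$ is nonexpansive in $\ell_\infty$. Dividing by $1+\tau$ gives a contraction. Its fixed point is the unique solution of

$$\tau u=-\ell(V,e^u), \tag{16}$$

and all its entries lie in $[-1/\tau,0]$.

**(c)** For any index set $A$, we have $\sum_{i\in A}\ell_i\le\mathrm{rank}(V_A)$, because $P_{AA}$ has at most this rank and has eigenvalues in $[0,1]$. Equality holds when $A$ contains all indices.

Equality also holds in the limit if $\min_A\gamma_i/\max_{A^c}\gamma_j\to\infty$. Indeed, $V_A^T$ is injective on $\mathrm{range}(V_A)$. Hence $\Gamma^{1/2}V^T\mathrm{range}(V_A)$ is a subspace of $\mathrm{range}(P)$ of dimension $\mathrm{rank}(V_A)$, and the mass of its unit vectors outside $A$ tends uniformly to zero. Summing over an orthonormal basis proves the claim.

**(d)** Forster's theorem [5] states the following. If $M\ge\nu$ vectors $v_j\in\mathbb R^\nu$ are such that every $\nu$ of them are independent, then some invertible $W$ satisfies

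$$\sum_j\frac{(Wv_j)(Wv_j)^T}{\|Wv_j\|^2}=\frac M\nu I.$$

The weights $q_j=\|Wv_j\|^{-2}$ then give $\ell_j(V,q)=\nu/M$ for all $j$. The vectors $Wv_j/\|Wv_j\|$ form a full-spark unit-norm tight frame, for which $\mu=M/\nu-1$.

***Proof of Lemma 1***: Fact (b) gives the claims about $\mathcal L_\tau$ and (9). The minimum over $B$ in (6) is attained at $B=X^T\Gamma^{-1}X$. Thus $g_\tau(X)=r+\min_uJ(X,u)$, where

$$J(X,u)=\log|X^T\Gamma^{-1}X|+\log|\Sigma|+\tfrac\tau2\|u\|^2,\qquad\Sigma=\Phi\Gamma\Phi^T.$$

By (b), applied at $-u$ for the first term, $J$ is strongly convex in $u$. The implicit function theorem shows that $g_\tau$ is smooth, with gradient $\nabla_XJ$ evaluated at the minimizing $u$.

Put $X(u)=\Gamma\Phi^T\Sigma^{-1}Y$. Every feasible matrix has the form $X=X(u)+Z$ with $\Phi Z=0$, and

$$X^T\Gamma^{-1}X=Y^T\Sigma^{-1}Y+Z^T\Gamma^{-1}Z. \tag{17}$$

So $X(u)$ minimizes $J(\cdot,u)$ on the feasible set. It is the only stationary point there, since for $Z\ne0$ the function $s\mapsto J(X(u)+sZ,u)$ has positive derivative at $s=1$.

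The Schur complement formula, in an orthonormal basis adapted to $\mathrm{range}(Y)$, gives

$$|\Sigma|\,|Y^T\Sigma^{-1}Y|=|Y^TY|\,|Q^T\Sigma Q|.$$

Hence $J(X(u),u)=\mathcal L_\tau(u)+\log|Y^TY|$, and $X(u_\tau)$ is a global minimizer of (7).

Now let $\bar X$ be any stationary point, and let $\bar u$ minimize $J(\bar X,\cdot)$. Then $\bar X$ is stationary for $J(\cdot,\bar u)$, so $\bar X=X(\bar u)$. The function $J(\bar X,\cdot)$ lies above $\mathcal L_\tau+\log|Y^TY|$ and touches it at $\bar u$. Their gradients agree there, so $\nabla\mathcal L_\tau(\bar u)=0$ and $\bar u=u_\tau$. ∎

***Proof of Theorem 1***: Write $u=u_\tau$, $\gamma=e^u$ and $V=(x_i)_{i\in\mathcal S}$.

*Step 1: a comparison principle.* This step does not use full spark. Take any positive weights $p$ on $\mathcal S$ and $q$ on $\mathcal S^c$. Set $\theta_X=\min_i\ell_i(V,p)$ and $\theta_\Phi=\min_j\ell_j(C,q)$. We claim that

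$$G(u)\ge\frac{\theta_X+\theta_\Phi-1}{\tau}-\log\frac{\max p}{\min p}-\log\frac{\max q}{\min q}. \tag{18}$$

Choose $i\in\mathcal S$ minimizing $\gamma_ip_i$, so that $\gamma_i/\gamma_l\le p_l/p_i$ for all $l\in\mathcal S$. Every vector $X_0z$ lies in $\ker\Psi$. By (15),

$$1-\ell_i(u)\ge\sup_z\frac{(z^Tx_i)^2/\gamma_i}{\sum_{l\in\mathcal S}(z^Tx_l)^2/\gamma_l}\ge\sup_z\frac{p_i(z^Tx_i)^2}{\sum_{l\in\mathcal S}p_l(z^Tx_l)^2}\ge\theta_X.$$

Equation (16) gives $u_i\ge-(1-\theta_X)/\tau$. Every $l\in\mathcal S$ satisfies $u_l\ge u_i+\log(p_i/p_l)$.

Next choose $j\notin\mathcal S$ maximizing $\gamma_j/q_j$. Every $z$ orthogonal to $\mathrm{range}(\Phi_{\mathcal S})$ belongs to $\mathrm{range}(Q)$. Restricting (15) to such $z$ gives

$$\ell_j(u)\ge\sup_z\frac{\gamma_j(z^Tc_j)^2}{\sum_{l\notin\mathcal S}\gamma_l(z^Tc_l)^2}\ge\sup_z\frac{q_j(z^Tc_j)^2}{\sum_{l\notin\mathcal S}q_l(z^Tc_l)^2}\ge\theta_\Phi.$$

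Hence $u_j\le-\theta_\Phi/\tau$. Every $l\notin\mathcal S$ satisfies $u_l\le u_j+\log(q_l/q_j)$. Subtracting the two bounds proves (18).

*Step 2: weights on the support.* Take $p_i=\|x_i\|^{-2}$. The choice $z=x_i$ in (15) yields

$$\ell_i(V,p)\ge\frac1{\sum_{l\in\mathcal S}R_{il}^2}\ge\frac1{1+\mu(X_0)}, \tag{19}$$

and $\max p/\min p=\kappa^2$.

*Step 3: weights off the support.* Rescale $\Phi$ so that its largest column norm is one, and put $\nu=n-k$ and $M=m-k>\nu$. The $M$ vectors $c_j$ lie in a space of dimension $\nu$ and have norm at most one. For $A\subset\mathcal S^c$ of size $\nu$,

$$\|C_Aa\|=\min_y\|\Phi_Aa+\Phi_{\mathcal S}y\|\ge\sigma\|a\|.$$

Fact (d) therefore supplies weights $q$ with $\ell_j(C,q)=\nu/M$ for every $j$. Relabel so that $q_1\ge\dots\ge q_M$. On this $\nu$-dimensional space, $\sum_jq_jc_jc_j^T\succeq q_\nu\sigma^2I$. Thus

$$\frac\nu M=\ell_M(C,q)\le\frac{q_M}{q_\nu\sigma^2}.$$

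A unit vector $z$ in the space that is orthogonal to $c_2,\dots,c_\nu$ has $|z^Tc_1|\ge\sigma$. By (15),

$$\frac\nu M=\ell_1(C,q)\ge\frac{q_1\sigma^2}{q_1\sigma^2+(M-\nu)q_\nu}.$$

These inequalities give $q_\nu/q_M\le M/(\nu\sigma^2)$ and $q_1/q_\nu\le\nu/\sigma^2$. So $q_1/q_M\le m/\sigma^4$. Substituting Steps 2 and 3 into (18) proves (10).

*Step 4: the estimation error.* By (17), $X_\tau$ minimizes $\mathrm{Tr}[X^T\Gamma^{-1}X]$ over feasible $X$. Comparison with $X_0$ gives

$$\|(X_\tau)_{\mathcal S^c}\|_{\mathcal F}^2\le e^{-G(u)}\|X_0\|_{\mathcal F}^2.$$

Feasibility gives $(X_\tau-X_0)_{\mathcal S}=-\Phi_{\mathcal S}^\dagger\Phi_{\mathcal S^c}(X_\tau)_{\mathcal S^c}$. This proves (11), again without using full spark. ∎

***Proof of Corollary 1***: Hats denote quantities computed from $\hat Y$. We have an orthogonal decomposition $\ker\Psi=\ker\Phi\oplus\mathrm{range}(\Phi^\dagger Y)$, and likewise for $\hat\Psi$. The projectors onto the two kernels thus differ by $\eta$.

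For subspaces of equal dimension, the distance between projectors is the largest distance from a unit vector of one subspace to the other. An invertible map increases it by at most its condition number. At $u=u_\tau$, the condition number of $\Gamma^{-1/2}$ is at most $e^{1/(2\tau)}$. Fact (a) therefore gives

$$\|\hat\ell(u_\tau)-\ell(u_\tau)\|_\infty\le\eta e^{1/(2\tau)}\le\Delta/10.$$

Subtracting the two fixed-point equations and using (b), we obtain

$$(1+\tau)\|\hat u_\tau-u_\tau\|_\infty\le\|\hat u_\tau-u_\tau\|_\infty+\Delta/10.$$

So the fixed points are within $\Delta/(10\tau)$ of each other. The $N$-th iterate is within $(1+\tau)^{-N}/\tau\le\Delta/(10\tau)$ of $\hat u_\tau$. By (10), its separation is at least

$$\frac\Delta\tau-\Omega-\frac{4\Delta}{10\tau}\ge\frac{\Delta}{10\tau}>0.\qquad∎$$

***Proof of Lemma 2***: We first show that $\sup_{p>0}\min_i\ell_i(V,p)=b(V)$ for every family $V$. Fact (c) gives the inequality $\le$. For the reverse, take solutions of (16) along a sequence $\tau\to0$ on which $\ell(V,e^u)$ converges to some $\ell^*$. Let $A$ index the smallest entries of $\ell^*$. By (16), either $A$ contains all indices or the weights on $A$ dominate all others in the limit. Fact (c) gives $\min_i\ell_i^*=\mathrm{rank}(V_A)/|A|\ge b(V)$.

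Choosing nearly optimal $p$ and $q$ in (18) now yields

$$\liminf_{\tau\to0}\tau G(u_\tau)\ge b_X+b_\Phi-1.$$

Together with (11), this proves the recovery claim.

For the matching upper bound, suppose that $\limsup\tau G(u_\tau)>0$, and pass to a sequence attaining it. By (c), $\sum_{i\in\mathcal S}\ell_i(u_\tau)\to\mathrm{rank}(\Psi_{\mathcal S})=k-r$. The kernel of $\Psi_{\mathcal S}$ is the column space of $(X_0)_{\mathcal S}$. For $A\subset\mathcal S$ and $A'\subset\mathcal S^c$, we consequently have

$$\mathrm{rank}(\Psi_{\mathcal S\setminus A})=k-|A|-r+\mathrm{rank}((X_0)_A),\qquad \mathrm{rank}(\Psi_{\mathcal S\cup A'})=k-r+\mathrm{rank}(C_{A'}).$$

Applying (c) to these two sets gives

$$\sum_{i\in A}\ell_i\ge|A|-\mathrm{rank}((X_0)_A)-o(1),\qquad \sum_{j\in A'}\ell_j\le\mathrm{rank}(C_{A'})+o(1).$$

Choose $A$ and $A'$ attaining $b_X$ and $b_\Phi$. By (16),

$$\tau G(u_\tau)=\min_{j\notin\mathcal S}\ell_j-\max_{i\in\mathcal S}\ell_i\le b_\Phi-(1-b_X)+o(1).\qquad∎$$

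***Proof of Lemma 3***: Let $A\subset\mathcal S$ be a minimal dependent set with $|A|\le m-n$. Then $\sum_{i\in A}w_ix_i=0$ with every $w_i\ne0$. Choose a set $T$ of $n$ indices that contains $\mathcal S\setminus A$ and avoids $A$.

Start with $\Phi_T=I$, and choose $\Phi_A$ so that $Y=\Phi X_0$ has no zero row. Rescale the rows of $\Phi$ so that every row of $Y$ has norm $\sqrt t$. Take a unit vector $z\perp\mathrm{range}(Y)$. Replace $\phi_i$ by $\phi_i+\lambda w_iz$ for $i\in A$, and set $\phi_i=z$ for $i\notin T\cup A$. This leaves $Y$ unchanged, and for large $\lambda$,

$$\|Y^T\phi_i\|^2<t\|\phi_i\|^2\qquad\text{for all }i\notin T. \tag{20}$$

A small generic perturbation of the columns outside $T$ makes $\Phi$ full spark. A second row scaling, close to the identity, restores the row norms of $Y$. Inequality (20) persists, and $\Phi_T$ is still diagonal.

Let $\bar X$ be the feasible matrix supported on $T$. It has $n$ nonzero rows. Write $E(X,\gamma)$ for the objective in (5), with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Put $s_i=\gamma_i\|\phi_i\|^2$. Where it is finite, $E(\bar X,\gamma)$ is strictly increasing in each weight outside $T$. When those weights vanish, it equals

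$$t\sum_{i\in T}\left[1/s_i+\log(\alpha+s_i)\right].$$

Its unique minimizer $\bar\gamma$ is therefore supported on $T$ and has $s_i=s$ there, where $s>0$ solves $s^2=\alpha+s$.

We claim that minimizers $\gamma(X)$ of $E(X,\cdot)$ tend to $\bar\gamma$ as $X\to\bar X$. Use $\bar\gamma$ on $T$, and the row norms of $X$ as weights outside $T$. This shows that $\limsup g^{(II)}(X)\le g^{(II)}(\bar X)$. Next, $|\alpha I+\Phi\Gamma\Phi^T|\ge\prod_{i\in T}(\alpha+s_i)$, and the rows of $X$ in $T$ stay away from zero. On a sublevel set of $E$, the weights in $T$ thus stay in a compact subset of $(0,\infty)$. The determinant term then bounds the remaining weights. By lower semicontinuity, minimizers exist and all their limit points minimize $E(\bar X,\cdot)$, which proves the claim.

For feasible $X$, weighted least squares gives

$$E(X,\gamma)\ge K(\gamma)\triangleq\mathrm{Tr}[Y^T(\Phi\Gamma\Phi^T)^{-1}Y]+t\log|\alpha I+\Phi\Gamma\Phi^T|.$$

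Since $\Phi\bar\Gamma\Phi^T=sI$, inequality (20) implies

$$\partial_iK(\bar\gamma)=\frac{t\|\phi_i\|^2-\|Y^T\phi_i\|^2}{s^2}>0\qquad(i\notin T).$$

For feasible $X$ near $\bar X$, let $\gamma'$ be $\gamma(X)$ with its entries outside $T$ set to zero. Then

$$g^{(II)}(X)\ge K(\gamma(X))\ge K(\gamma')=E(\bar X,\gamma')\ge g^{(II)}(\bar X).\qquad∎$$

***Proof of Lemma 4***: Suppose that $X_1\ne X_0$ is feasible and supported within a set $T$ of size $k$. Put $a=|\mathcal S\setminus T|\le\min\{k,m-k\}$. The columns of $X_0-X_1$ lie in $\ker\Phi_{\mathcal S\cup T}$. This kernel is nonzero, so by full spark its dimension is $k+a-n>0$. On $\mathcal S\setminus T$ the difference agrees with $X_0$. Fact (c) and (19) give

$$\frac a{1+\mu(X_0)}\le\mathrm{rank}((X_0)_{\mathcal S\setminus T})\le k+a-n.$$

Hence $\mu(X_0)\ge(n-k)/(k+a-n)\ge\mu_0$.

For the converse, set $a=\min\{k,m-k\}$ and $d=k+a-n\ge1$. By (d), there is a matrix $F\in\mathbb R^{a\times d}$ whose rows form a unit-norm tight frame. It has $\mu(F)=a/d-1=\mu_0$. On the first $k+a$ indices define

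$$X_0=\begin{bmatrix}F_0&0\\0&I_{k-a}\\0&0\end{bmatrix},\qquad X_1=\begin{bmatrix}0&0\\D&I_{k-a}\\F_1&0\end{bmatrix},\qquad Z=\begin{bmatrix}F_0\\-D\\-F_1\end{bmatrix}.$$

Choose $F_0,F_1$ near $F$ and $D$ near zero so that all $d\times d$ minors of $Z$ are nonzero. Such choices are dense, so we can also ensure that $\mu(X_0),\mu(X_1)<\mu_0+\epsilon$.

Take an $n\times(k+a)$ matrix with kernel $\mathrm{range}(Z)$. A nonzero kernel vector has at most $d-1$ zeros, hence at least $n+1$ nonzero entries. The matrix is therefore full spark. Append generic columns to obtain $\Phi$, and pad $X_0$ and $X_1$ with zero rows. Since $X_0-X_1=[Z,0]$ on the first $k+a$ rows, we have $\Phi X_0=\Phi X_1$.

If $m=2k$ and $F$ is equiangular, both $\rho(X_0)$ and $\rho(X_1)$ can be made arbitrarily close to $\sqrt{\mu_0/(k-1)}$. This proves the remark about (4). ∎

***Proof of Lemma 5***: Draw $\Phi$ with independent standard Gaussian entries, and independently draw $\mathcal S$ uniformly among sets of size $k$. Let the nonzero rows of $X_0$ be a fixed full-spark unit-norm tight frame in $\mathbb R^r$, so that $\mu(X_0)=k/r-1$. Almost surely, for all $T$,

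$$\mathrm{rank}[Y,\Phi_T]=\min\{n,\mathrm{rank}[X_0,I_T]\}=\min\{n,\ |T|+r,\ |T\cup\mathcal S|\},$$

where $I_T$ consists of the corresponding columns of the identity. This differs from $\min\{n,|T|+r\}$ only if $|\mathcal S\setminus T|<r$ and $|T\setminus\mathcal S|<n-k$. In that event,

$$\frac m{m-k}\left(\frac{|T\cap\mathcal S|}k-\frac{|T|}m\right)=\frac{|T\cap\mathcal S|}k-\frac{|T\setminus\mathcal S|}{m-k}>\epsilon.$$

Hoeffding's inequality for sampling without replacement [8] says that the mean of $k$ samples from a population in $[0,1]$ exceeds its expectation by $\delta$ with probability at most $e^{-2k\delta^2}$. For fixed $T$, the event above thus has probability at most $\exp(-2k\epsilon^2(1-k/m)^2)$.

Fix the internal randomness of the algorithm and run it with the answers $\min\{n,|T|+r\}$. The queries and output of this run do not depend on $\mathcal S$. The true run succeeds only if one of these answers is wrong or this output equals $\mathcal S$. A union bound completes the proof. ∎

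## References

[1] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[2] M.E. Davies and Y.C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Information Theory*, vol. 58, 2012.

[3] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.

[4] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," *Proc. ICASSP*, 1996.

[5] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.*, vol. 65, 2002.

[6] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, 1980.

[7] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," *Proc. COLT*, 2013.

[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

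[9] S. Khanna and C.R. Murthy, "On the support recovery of jointly sparse Gaussian sources via sparse Bayesian learning," *IEEE Trans. Information Theory*, 2022.

[10] J.M. Kim, O.K. Lee, and J.C. Ye, "Compressive MUSIC: A missing link between compressive sensing and array signal processing," arXiv:1004.4398, 2010.

[11] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Information Theory*, vol. 58, 2012.

[12] G. Lerman and T. Zhang, "The sharp phase transition of Tyler's M-estimator for robust subspace recovery," arXiv:2606.06782, 2026.

[13] J.J. Metzner and E.J. Kapturowski, "A general decoding technique applicable to replicated file disagreement location and concatenated code decoding," *IEEE Trans. Information Theory*, vol. 36, 1990.

[14] T. Strohmer and R.W. Heath, "Grassmannian frames with applications to coding and communication," *Appl. Comput. Harmon. Anal.*, vol. 14, 2003.

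[15] L.R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Information Theory*, vol. 20, 1974.

[16] D.P. Wipf, "Sparse estimation with structured dictionaries," *Advances in Neural Information Processing Systems 24*, pp. 2016–2024, 2011.

[17] D. Wipf, "Marginalization is not marginal: No bad VAE local minima when learning optimal sparse representations," *Proc. ICML*, 2023.

[18] D. Wipf, J.-M. Yun, and Q. Ling, "Augmented Bayesian compressive sensing," *Proc. Data Compression Conference*, 2015.

[19] J.C. Ye, J.M. Kim, and Y. Bresler, "Improving M-SBL for joint sparse recovery using a subspace penalty," arXiv:1503.06679, 2015.

[20] T. Zhang, "Robust subspace recovery by Tyler's M-estimator," *Information and Inference*, vol. 5, 2016.

[21] Z. Zhang and B.D. Rao, "Sparse signal recovery with temporally correlated source vectors using sparse Bayesian learning," arXiv:1102.3949, 2011.
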